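\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}

\title{\textbf{A short proof of posterior contraction with normal-compound gamma priors in regression models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normal-compound gamma priors are shrinkage priors for which Alhamzawi and Mohammad obtained nearly optimal posterior contraction when $p\gg n$ and strong consistency when $p=o(n)$. Their proofs invoke general theorems that rest on the construction of tests. This paper proves both results directly. The joint law of the data and a posterior draw is at most $p^{O(s)}$ times the Bayesian joint law, where $s$ is the sparsity. Under the latter law the residual is exactly Gaussian noise. One chi-square bound, applied to the residual and to the true noise, then gives the contraction rate by the triangle inequality. The proof keeps the exponential probability bounds and allows an unknown variance. Strong consistency follows from a product of one-dimensional integrals, for any number of gamma layers and any shape parameters.
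\end{abstract}

\section{Introduction}

Consider the normal linear regression model
\begin{equation}\label{model}
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\end{equation}
with response $y\in\mathbb R^n$, fixed $n\times p$ design $X$ and coefficient vector $\beta\in\mathbb R^p$. When only $s$ of the true coefficients are nonzero, one wants the posterior to concentrate within a distance of order $\sqrt{s\log p/n}$ of the truth.

Scale mixtures of normals are often used for this purpose. Examples are the horseshoe \citep{CPS}, generalized beta mixtures \citep{ADC} and the normal-beta prime prior \citep{BG}. \citet{AM} studied the normal-compound gamma (NCG) family, which contains these three. Their main result, Theorem~1, gives $\ell_2$ and $\ell_1$ contraction rates for $p\gg n$ by an appeal to \citet{SL}. Their Theorem~3 gives strong consistency for $p=o(n)$ by an appeal to \citet{ADLBS}.

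Both of the underlying results use the testing method of \citet{Schwartz}. Song and Liang build tests for the coefficients and for the variance from least squares fits on submodels, and bound both kinds of error. A lemma of Barron then combines the tests with a prior bound on large models and a high-probability lower bound on the marginal likelihood. \citet{JS} and \citet{ZG} follow the same scheme, while \citet{Jeong} uses local tests and covering numbers. Direct arguments are known for priors with exact zeros and particular slabs \citep{CSV,GVZ}, and for tempered likelihoods \citep{MMW}.

The proof given here rests on the identity
\[
X(\beta-\beta_0)=(y-X\beta_0)-(y-X\beta),
\]
where $\beta_0$ is the truth and $\beta$ is a posterior draw. The first term on the right is Gaussian noise. After a change of measure, so is the second. No estimator has to be analysed, no covering is needed, and the posterior of $\sigma$ need not be shown to concentrate.

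The ingredients have precedents. The change of measure is the Fubini step of Schwartz's method, read as a comparison of two joint laws. It is close to remote contiguity \citep{Kleijn} and to the transfer from planted models in \citet{AC}. The use of symmetry to bound the marginal likelihood for every $y$ is adapted from \citet[Lemma~2]{CSV}, and the union bound over sparse projections is standard. The simplification comes from applying these tools to the residual of the posterior draw.

Section~2 describes the prior, and Section~3 introduces the two joint laws. Section~4 states the results and Section~5 comments on them. The proofs are in the Appendix, and they use no result from the papers above.

\section{The Compound Gamma Scale Mixture}

Let $\mathcal G(c,b)$ be the gamma law with shape $c$ and rate $b$. For $c_1,\dots,c_N,\phi>0$, the compound gamma law is the law of $z_1$ in the hierarchy
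\[
z_i\mid z_{i+1}\sim\mathcal G(c_i,z_{i+1})\quad(1\le i\le N),\qquad z_{N+1}=\phi .
\]
Writing $z_i=G_i/z_{i+1}$ with independent $G_i\sim\mathcal G(c_i,1)$ gives the product form noted by \citet{AM}:
\begin{equation}\label{product}
z_1=\tau\,\frac{G_1G_3\cdots}{G_2G_4\cdots},\qquad \tau=\phi^{(-1)^N}.
\end{equation}
The NCG density is
\begin{equation}\label{ncg}
f(x)=\E\big[(2\pi z_1)^{-1/2}e^{-x^2/(2z_1)}\big].
\end{equation}
It is even and nonincreasing in $|x|$. The three examples in the Introduction have $N=2$.

Under the prior $\Pi$, given $\sigma$, the ratios $\beta_j/\sigma$ are independent with density $f$. The variance is either known, so that its prior is a point mass at the true value, or has a fixed inverse gamma prior.

The following estimates serve only to check particular choices of hyperparameters. The contraction theorem itself does not use them.

\begin{proposition}\label{prior}
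Fix $N$ and $c_2,\dots,c_N$, and let $c_1$ range over a bounded subset of $(0,\infty)$.
\begin{enumerate}[label=(\arabic*)]
\item Uniformly in $x$, $\phi$ and $c_1$,
\[
f(x)\gtrsim c_1\tau^{-1/2}\times
\begin{cases}
(1+x^2/\tau)^{-c_2-1/2},&N\ge2,\\
e^{-x^2/(2\tau)},&N=1.
\end{cases}
\]
\item If $\phi$ is fixed, then $\int_{|x|>k}f\lesssim c_1\log(e/k)$, uniformly in $0<k\le1$ and $c_1$.
\end{enumerate}
\end{proposition}

Here $a\lesssim b$ means $a=O(b)$. The Euclidean norm is $\|\cdot\|$. For $\xi\subset\{1,\dots,p\}$, the matrix $X_\xi$ consists of the columns indexed by $\xi$, and $P_\xi$ is the orthogonal projection onto their span. The vector $h_\xi$ agrees with $h$ on $\xi$ and is zero elsewhere. Dependence on $n$ is usually suppressed.

\section{Posterior Inference}

Let $\Pz$ be the law of $y$ under the true parameters $(\beta_0,\sigma_0)$, with $\sigma_0$ fixed. Dividing $y$, $\beta$ and $\sigma$ by $\sigma_0$ preserves the form of the prior, so we take $\sigma_0=1$ in this section and in the proofs. Put $h=\beta-\beta_0$, and from now on let $\varepsilon$ denote $y-X\beta_0$. The likelihood ratio and its prior average are
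\begin{equation}\label{L}
L=\sigma^{-n}\exp\Big\{\frac{\|\varepsilon\|^2}{2}-\frac{\|\varepsilon-Xh\|^2}{2\sigma^2}\Big\},
\qquad D(y)=\int L\,d\Pi ,
\end{equation}
and the posterior is $d\Pi(\cdot\mid y)=L\,d\Pi/D(y)$. There are two natural laws for $(y,\beta,\sigma)$.
\begin{itemize}
\item Under $\PP$, draw $y$ from $\Pz$ and then $(\beta,\sigma)$ from the posterior.
\item Under $\QQ$, draw $(\beta,\sigma)$ from the prior and then $y$ from \eqref{model}.
\end{itemize}
Contraction is a statement about $\PP$. Calculations are easy under $\QQ$, where the $\beta_j/\sigma$ are independent and $(y-X\beta)/\sigma\sim N(0,I_n)$. By their definitions, the two laws satisfy
\begin{equation}\label{change}
d\QQ=L\,d\Pz\,d\Pi,\qquad d\PP=D(y)^{-1}\,d\QQ .
\end{equation}

\section{Model Consistency}

Let $S_0$ be the support of $\beta_0$, let $s=|S_0|$, and put
\[
r_n=\sqrt{s\log p/n},\qquad k_n=r_n/p .
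\]
The assumptions in the high-dimensional case are as follows.
\begin{enumerate}[leftmargin=1.4cm,label=(A\arabic*):]
\item $|X_{ij}|\le1$ for all $i,j$.
\item $p\gg n$. (Only $p\ge n$ is used.)
\item For a constant $\lambda_0>0$ and integers $\hat p$ with $\hat p/s\to\infty$, we have $\lambda_{\min}(X_\xi^TX_\xi)\ge n\lambda_0$ whenever $|\xi|\le\hat p$.
\item $s\log p=o(n)$.
\item $\max_j|\beta_{0j}|/\sigma_0\le\gamma E_n$, with $\gamma\in(0,1)$ fixed and $E_n$ nondecreasing.
\end{enumerate}

\begin{theorem}\label{main}
Assume (A1)--(A5). Let $f=f_n$ be an NCG density, or any other even density, such that for constants $u,a>0$,
\begin{equation}\label{conditions}
\int_{|x|>k_n}f(x)\,dx\le p^{-(1+u)},\qquad \inf_{|x|\le E_n}f(x)\ge p^{-a}.
\end{equation}
Let the variance be known or have an inverse gamma prior. Then for all $C_2,C_3>0$ there is $C_1$ such that, for all large $n$,
\begin{align*}
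\Pz\Big(\Pi\big(\|\beta-\beta_0\|\ge C_1\sigma_0r_n\mid y\big)\ge e^{-C_2nr_n^2}\Big)&\le e^{-C_3nr_n^2},\\
\Pz\Big(\Pi\big(\|\beta-\beta_0\|_1\ge C_1\sigma_0\sqrt s\,r_n\mid y\big)\ge e^{-C_2nr_n^2}\Big)&\le e^{-C_3nr_n^2}.
\end{align*}
\end{theorem}

This contains Theorem~1 of \citet{AM}, where the variance is known. Their rate $\epsilon_n$ is that of \citet{SL}, a constant multiple of $r_n$, and the multiple can be absorbed into $C_1,C_2,C_3$. The absolute values in (A5) are also as in Song and Liang. Note that the first condition in \eqref{conditions} forces $s\ge1$.

\begin{corollary}\label{tuning}
Assume (A1)--(A5) and $\log E_n=O(\log p)$. Fix $N\ge2$ and any $c_2,\dots,c_N,\phi>0$. If $p^{-b}\le c_1\lesssim p^{-1-v}$ for constants $b,v>0$, then the NCG density satisfies \eqref{conditions} for large $n$, so Theorem~\ref{main} applies.
\end{corollary}

The appendix of \citet{AM} treats the narrower range $c_2>1$ and $c_1\lesssim k_n^2p^{-1-u}$. A polynomial lower bound on $c_1$ is not written there, but \eqref{conditions} requires one, as shown after the proof of the corollary.

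For slowly growing dimension, the assumptions are the following.
\begin{enumerate}[leftmargin=1.4cm,label=(B\arabic*):]
\item $p=o(n)$.
\item For large $n$, the singular values of $X/\sqrt n$ lie in a fixed compact subset of $(0,\infty)$.
\item $\max_j|\beta_{0j}|\le H$ for a constant $H$.
\item $s\log n=o(n)$.
\end{enumerate}
The bound printed as ``$\le\infty$'' in (B3) of \citet{AM} is read as a finite bound, as in \citet{ADLBS}, from which it is taken.

\begin{theorem}\label{strong}
Assume (B1)--(B4), with known variance. Fix any $N\ge1$ and $c_1,\dots,c_N>0$, and take $\phi=C/(p\,n^\rho\log n)$ with $C,\rho>0$. Then the NCG posterior is strongly consistent: for every $\delta>0$,
\[
\Pi(\|\beta-\beta_0\|\ge\delta\mid y)\to0\quad\text{almost surely.}
\]
\end{theorem}

This is Theorem~3 of \citet{AM}. Their second-moment calculation needs $c_i>1$ for even $i$. It also needs $N$ to be even, because for odd $N$ the scale $\tau=1/\phi$ diverges. The proof below covers all cases together.

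\section{Concluding Remarks}

The contraction theorem reduces to a lower bound on $D(y)$, two union bounds and the triangle inequality. Assumption (A3) enters only in the last step. Without it, the same proof shows that $\|X(\beta-\beta_0)\|\lesssim\sigma_0\sqrt{s\log p}$ and that only $O(s)$ coordinates exceed $\sigma k_n$ in absolute value, with the same probability bounds. For $p=o(n)$, monotonicity of $f$ replaces any requirement that the prior concentrate near zero.

\section{Appendix}

The only Gaussian tail estimate needed is
\begin{equation}\label{chi}
\Pr(\chi^2_d>x)\le2^{d/2}e^{-x/4},
\end{equation}
which is Markov's inequality with $\E e^{\chi_d^2/4}=2^{d/2}$. Throughout, $n$ is large.

\begin{proof}[Proof of Proposition~\ref{prior}]
(1) The event that $G_i\in[1,2]$ for all $i\ne2$ has probability $\gtrsim c_1$, because $1/\Gamma(c_1)=c_1/\Gamma(1+c_1)$. For $N=1$, restrict \eqref{ncg} to this event. For $N\ge2$, write $z_1=U/G_2$ in \eqref{product} and integrate out $G_2$:
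\[
f(x)=\frac{\Gamma(c_2+1/2)}{\sqrt{2\pi}\,\Gamma(c_2)}\,
\E\Big[U^{-1/2}\Big(1+\frac{x^2}{2U}\Big)^{-c_2-1/2}\Big].
\]
On the same event $2^{-N}\tau\le U\le2^N\tau$, which gives the bound.

(2) By \eqref{product}, the square of a draw from $f$ has the form $G_1Y$, where $Y$ is independent of $G_1$ and has a fixed law. Moreover $\E\log(1+Y)<\infty$, since gamma and $\chi_1^2$ variables have integrable logarithms. For $x\ge0$ we have $\mathbf 1\{x>1\}\le2(1-e^{-x})$ and $\E e^{-xG_1}=(1+x)^{-c_1}\ge1-c_1\log(1+x)$. Hence
\[
\Pr(G_1Y>k^2)\le2c_1\E\log(1+Y/k^2)\le2c_1\{2\log(1/k)+\E\log(1+Y)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Note that $e^{-nr_n^2}=p^{-s}$, that $p^{-2}\le k_n\to0$, and that $\|Xh\|\le\sqrt n\,\|h\|_1$ by (A1).

\medskip\noindent
\emph{Step 1: $\PP\le p^{(a+5)s}\,\QQ$.}
Fix $\sigma^2\in[1,1+1/n]$ and consider the cube $\|h\|_\infty\le\sigma k_n$, on which $\|Xh\|^2\le\sigma^2s\log p$. By \eqref{L}, the average of the values of $L$ at $h$ and $-h$ is at least
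\[
\sigma^{-n}e^{-\|Xh\|^2/(2\sigma^2)}\cosh(\varepsilon^TXh/\sigma^2)\ge e^{-1/2}p^{-s/2}\ge p^{-s}.
\]
On the cube we also have $|\beta_j|/\sigma\le\gamma E_n+k_n\le E_n$. So the prior density of $h$ given $\sigma$ is at least the even function
\[
(p^{-a}/\sigma)^s\prod_{j\notin S_0}\sigma^{-1}f(h_j/\sigma).
\]
Its integral over the cube is at least $(2k_np^{-a})^s(1-p^{-u})\ge p^{-(a+2)s}$. The interval $[1,1+1/n]$ for $\sigma^2$ has prior probability one or of order $1/n$, hence at least $p^{-2}$. Multiplying the three bounds gives $D(y)\ge p^{-(a+5)s}$ for every $y$. The claim follows from \eqref{change}.

\medskip\noindent
\emph{Step 2: exceptional events.}
Fix an integer $K$ with $K\min(u,1)>a+5+C_2+C_3$, and put $m=Ks$. Then $2m\le\min(p,\hat p)$. Define
\[
\|w\|_*=\max_{|\xi|=2m}\|P_\xi w\|,\qquad t=4\sqrt{m\log p},\qquad S=\{j:|\beta_j|>\sigma k_n\}.
\]
For $Z\sim N(0,I_n)$, a union bound and \eqref{chi} give
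\[
\Pr(\|Z\|_*>t)\le p^{2m}\,2^m\,p^{-4m}\le p^{-m}.
\]
Apply this to $\varepsilon$ under $\PP$ and to $(y-X\beta)/\sigma$ under $\QQ$:
\[
\PP(\|\varepsilon\|_*>t)\le p^{-m},\qquad \QQ(\|y-X\beta\|_*>\sigma t)\le p^{-m}.
\]
By \eqref{conditions} and prior independence,
\[
\QQ(|S|\ge m)\le\binom pm p^{-(1+u)m}\le p^{-um}.
\]
Finally, for an unknown variance, \eqref{chi} and the bound $L\le\sigma^{-n}e^{\|\varepsilon\|^2/2}$ in \eqref{change} give
\[
\PP(\|\varepsilon\|^2>2n)\le(2/e)^{n/2},\qquad \QQ(\sigma>3,\ \|\varepsilon\|^2\le2n)\le(e/3)^n .
\]
Transfer the three $\QQ$-bounds to $\PP$ by Step~1. By (A4) and the choice of $K$, each of the five events has $\PP$-probability $o(p^{-(C_2+C_3)s})$. Thus, outside an event of $\PP$-probability at most $p^{-(C_2+C_3)s}$,
\begin{equation}\label{good}
|S|<m,\qquad\sigma\le3,\qquad\|\varepsilon\|_*\le t,\qquad\|y-X\beta\|_*\le3t .
\end{equation}

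\medskip\noindent
\emph{Step 3: the triangle inequality.}
Suppose that \eqref{good} holds, and choose $\xi\supset S\cup S_0$ with $|\xi|=2m$. Then $\|h_{\xi^c}\|_1\le3pk_n=3r_n$. Since $Xh=\varepsilon-(y-X\beta)$, we have $\|P_\xi Xh\|\le4t$. By (A3),
\[
\sqrt{n\lambda_0}\,\|h_\xi\|\le\|Xh_\xi\|=\|P_\xi Xh-P_\xi Xh_{\xi^c}\|\le4t+3\sqrt n\,r_n=(16\sqrt K+3)\sqrt n\,r_n .
\]
For a suitable $C_1=C_1(K,\lambda_0)$ it follows that
\[
\|h\|\le\|h_\xi\|+3r_n<C_1r_n,\qquad
\|h\|_1\le\sqrt{2m}\,\|h_\xi\|+3r_n<C_1\sqrt s\,r_n .
\]
Each posterior probability in the theorem therefore has $\Pz$-expectation at most $e^{-(C_2+C_3)nr_n^2}$. Markov's inequality completes the proof.
\end{proof}

\begin{remark}
Evenness, which \citet{SL} do not assume, can be dropped. The set of $(\beta,\sigma)$ used in Step~1 still has prior mass at least $p^{-(a+4)s}$. On it, $L\ge\exp(-\frac12+\varepsilon^TXh-\frac12\|Xh\|^2)$, so $\E_0L^{-1}\le e^{1/2+\|Xh\|^2}\le p^{2s}$, where $\E_0$ is expectation under $\Pz$. Jensen's inequality gives $\E_{\QQ}D^{-2}=\E_0D^{-1}\le p^{(a+6)s}$. By \eqref{change} and Cauchy--Schwarz, $\PP(B)^2\le p^{(a+6)s}\QQ(B)$ for every event $B$. Steps~2 and~3 then apply with a larger $K$.
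\end{remark}

\begin{proof}[Proof of Corollary~\ref{tuning}]
Since $p^{-2}\le k_n\le1$, Proposition~\ref{prior}(2) gives $\int_{|x|>k_n}f\lesssim p^{-1-v}\log p$. This yields the first condition in \eqref{conditions} for any $u\in(0,v)$. Proposition~\ref{prior}(1) gives
\[
\inf_{|x|\le E_n}f(x)\gtrsim p^{-b}(1+E_n^2)^{-c_2-1/2},
\]
which yields the second.
\end{proof}

To see that the lower bound on $c_1$ is needed, fix $k\in(0,1]$ with $2k\le E_n$ for large $n$. Then $kf(E_n)\le\int_k^{2k}f\lesssim c_1$, so \eqref{conditions} implies $c_1\gtrsim p^{-a}$.

\begin{proof}[Proof of Theorem~\ref{strong}]
By (B2), there are constants $0<\lambda_1<\lambda_2$ with $8\lambda_1n\|h\|^2\le\|Xh\|^2\le\lambda_2n\|h\|^2$ for all $h$. Let $R\sim\chi_p^2$ be the squared norm of the projection of $\varepsilon$ onto the column space of $X$. Since $\log L=\varepsilon^TXh-\|Xh\|^2/2$ and $|\varepsilon^TXh|\le R+\|Xh\|^2/4$,
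\[
-R-\lambda_2n\|h\|^2\le\log L\le R-2\lambda_1n\|h\|^2 .
\]
The prior is a product, so
\begin{equation}\label{factor}
\Pi(\|h\|\ge\delta\mid y)\le e^{2R-\lambda_1n\delta^2}\prod_{j=1}^p\frac{I_j(\lambda_1)}{I_j(\lambda_2)},
\qquad I_j(\lambda)=\int e^{-\lambda nx^2}f(\beta_{0j}+x)\,dx .
\end{equation}

For $j\notin S_0$, the quantity $\sqrt\lambda\,I_j(\lambda)=\int e^{-nx^2}f(x/\sqrt\lambda)\,dx$ is nondecreasing in $\lambda$, because $f$ is nonincreasing in $|x|$. So the $j$th ratio is at most $\sqrt{\lambda_2/\lambda_1}$.

For $j\in S_0$, we have $I_j(\lambda_1)\le1$ and
\[
I_j(\lambda_2)\ge2n^{-1/2}e^{-\lambda_2}f(H+1)\ge n^{-O(1)} .
\]
The last inequality follows from Proposition~\ref{prior}(1), since $|\log\tau|=O(\log n)$, and $\tau\to\infty$ when $N=1$.

The product in \eqref{factor} is therefore at most $e^{O(p+s\log n)}=e^{o(n)}$. By \eqref{chi} and (B1), the probabilities $\Pz(R>\lambda_1n\delta^2/4)$ are summable in $n$. By the Borel--Cantelli lemma, almost surely the bound in \eqref{factor} is eventually at most $e^{-\lambda_1n\delta^2/2+o(n)}$, which tends to zero.
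\end{proof}

\end{document}
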